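\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\DeclareMathOperator{\jac}{\mathsf{jac}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Algebraic Degree as a Conditional Lower Bound for Polynomial Optimization, and the Number of Local Minima of Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algebraic degree $\delta$ of a polynomial program with $n$ variables and $p$ equality constraints is its generic number of complex critical points. It bounds from below the cost of describing all these points. We ask whether it also bounds the cost of approximating the real minimum by an arbitrary algorithm.

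For quadratic programs with a fixed number $p\geq4$ of constraints, where $\delta=\Theta(n^p)$, we prove that time $n^{p-1-\varepsilon}$ is impossible under the Strong Exponential Time Hypothesis (SETH). We then consider regularly growing sequences of degree patterns with $\delta^{o(1)}$ coefficients. If the largest degree is not $3$, the Exponential Time Hypothesis gives a lower bound $\delta^{\Omega(1)}$. SETH gives $\delta^{1-o(1)}$ for quadrics with $p=o(n)$, and also when a geometric mean of the degrees tends to infinity.

Without any hypothesis, we prove that for fixed $p\geq2$ a positive proportion of the $\delta$ critical points of a quadratic program can be real local minimizers. The same construction shows that for fixed $r\geq3$ the largest number of connected components of an intersection of $r$ quadrics in $\R\mathrm{P}^n$ has order $n^{r-1}$. To our knowledge, this order was known only for $r=3$.
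\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Let $q,f_1,\dots,f_p$ be real polynomials in $n>p$ variables, of degrees at most $d_0,\dots,d_p$. We write $\F=(f_1,\dots,f_p)$, and we call $\pi=(n;d_0,\dots,d_p)$ the \emph{format} of the program
$$\text{minimize } q \text{ on } V=\{x\in\R^n\mid \F(x)=0\}.$$
By a theorem of Nie and Ranestad \cite{NR}, a generic program of this format has
$$\delta=d_1\cdots d_p\sum_{i_0+\dots+i_p=n-p}(d_0-1)^{i_0}\cdots(d_p-1)^{i_p}$$
complex critical points. Spaenlehauer \cite{Spa} observes that a Gr\"obner basis computation cannot cost less than $\delta$, and he therefore states his upper bounds as powers of $\delta$. Later algorithms are measured in the same way \cite{HSSV,SS}.

This lower bound comes from the size of an algebraic description of the output. It says nothing about an algorithm which returns a few digits of the minimum. Such an algorithm can ignore the nonreal critical points and the saddle points. Moreover, a large algebraic degree is compatible with fast approximation, as semidefinite programming shows \cite{NRS}. We therefore study two questions.
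\begin{itemize}
\item Does every algorithm which approximates the minimum pay a power of $\delta$?
\item How many of the $\delta$ critical points can be real local minimizers?
\end{itemize}

Both questions are of particular interest for quadratic programs, where $\delta=2^p\binom np$. For fixed $p$, systems of $p$ quadrics can be solved in polynomial time \cite{Bar93,GP}. In all known algorithms the exponent of $n$ grows with $p$, and we are not aware of an earlier result showing that it has to.

\subsection{Main results}

Running times count bit operations. Input polynomials are dense and have integer coefficients of at most $\tau$ bits, and $L$ is the total size of the input. The Exponential Time Hypothesis (ETH) and its strong form (SETH) are taken for randomized algorithms, see Section~\ref{sec:model}.

The \emph{gap problem} is the following weak form of optimization. We are promised that $V$ is nonempty, that $\jac(\F)$ has rank $p$ on $V$, and that $\inf_Vq$ is either $0$ or at least $1$. We must decide which case holds.

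\begin{theorem}\label{thm:quad}
Assume SETH, and fix $p\geq4$ and $\varepsilon>0$. No algorithm solves the gap problem for quadratic programs with $p$ constraints in time
$$n^{p-1-\varepsilon}\,\tau^{O(1)},$$
even when $\tau=O(\log n)$. Unconditionally, the problem is $\mathrm W[2]$-hard for the parameter $p$.
\end{theorem}

For fixed $p$, the quantity $n^{p-1}$ is of order $\delta/n$. In particular, the exponent in the bound $n^{O(p)}$ of \cite{GP} has the right order of growth under SETH. For the problem studied by Barvinok \cite{Bar93}, we obtain the following statement.

\begin{corollary}\label{cor:barvinok}
Assume SETH, and fix $r\geq5$ and $\varepsilon>0$. No algorithm decides in time $n^{r-2-\varepsilon}\tau^{O(1)}$ whether $r$ quadratic forms in $n$ variables have a common nonzero real root.
\end{corollary}

We turn to arbitrary degrees. Set $D=\max_id_i$, let $S$ be the number of coefficients of a program of format $\pi$, and let
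$$G=\bigl(d_1\cdots d_p\,(D-1)^{n-p}\bigr)^{1/n}$$
be the geometric mean used in \cite{Spa}. A \emph{scale} is a sequence of formats $(\pi_t)_{t\geq1}$, computable from $t$ in time $2^{o(t)}$, such that
$$\log_2\delta(\pi_t)=(1+o(1))\,t\qquad\text{and}\qquad S(\pi_t)=2^{o(t)}.$$
The first condition excludes long gaps in the sequence. The second one says that the cost of reading the input is negligible compared with $\delta$.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(a)] Assume ETH. There is a constant $c>0$ such that, on every scale whose formats satisfy $D\neq3$, no algorithm solves the gap problem in time $\delta^{c}L^{O(1)}$.
\item[(b)] Assume SETH. Consider a scale along which either $D=2$ and $n/p\to\infty$, or $G\to\infty$. For every $\varepsilon>0$, no algorithm solves the gap problem on this scale in time $\delta^{1-\varepsilon}L^{O(1)}$.
\end{enumerate}
\end{theorem}

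Upper bounds in this area usually assume that the input is generic. Such an assumption does not avoid our lower bounds.

\begin{corollary}\label{cor:generic}
Consider the problem of deciding, given $(q,\F)$ and an integer $R$, whether there is a real critical point $x$ with $\|x\|\leq R$ and $q(x)<0$. Under the same hypotheses and for the same formats, the running times excluded in Theorems~\ref{thm:quad} and~\ref{thm:all} are excluded for this problem, with $\tau$ unrestricted. This holds even if the algorithm may fail on a hypersurface in the space of coefficients of each format, provided that this hypersurface has degree at most $2^{\delta^{o(1)}}$.
\end{corollary}

Our last result is unconditional. It answers the second question for quadratic programs, up to a factor depending only on $p$.

\begin{theorem}\label{thm:minima}
Let $p\geq2$ and $n\geq8p^2$. There is a nonempty open set of real quadratic programs $(q,\F)$ with $n$ variables and $p$ constraints such that
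\begin{enumerate}
\item[(a)] $q$ has at least $\lfloor n/(8p^2)\rfloor^p$ isolated local minimizers on $V$;
\item[(b)] the set $\{x\in\R^n\mid q(x)=0,\ \F(x)=0\}$ has at least $\lfloor n/(8p^2)\rfloor^p$ compact connected components.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:components}
For fixed $p\geq2$, the largest number of local minimizers of a generic quadratic program with $p$ constraints is $\Theta(\delta)=\Theta(n^p)$. For fixed $r\geq3$, the largest number of connected components of an intersection of $r$ quadrics in $\R\mathrm P^n$ is $\Theta(n^{r-1})$, and smooth complete intersections reach this order.
\end{corollary}

The condition $p\geq 2$ reflects a known phenomenon: a generic quadratic function has at most two local minimizers on a sphere \cite{Mar}.

Two points are not settled here. First, we do not determine the exact exponent of $\delta$ in the complexity. Second, for $D=3$ we obtain a bound $\delta^{\Omega(1)}$ only when $p=\Omega(n)$. The case of a cubic on a sphere remains open.

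\subsection{Roadmap of the proof}

The usual encodings of discrete problems spend one quadric on each bit. They produce $2^p$ configurations, whereas $\delta$ is of order $n^p$. We need each quadric to carry about $\log n$ bits.

The equality case of the Cauchy--Schwarz inequality makes this possible. If $\|y\|=1$ and $\langle y,y_j\rangle=z_j$, then $\|y_j\|^2-z_j^2$ is nonnegative, and it vanishes only when $y_j=z_jy$. One constraint and one term of the objective thus multiply a vector of any length by a scalar unknown. The constraint $\|y\|=1$ is shared by all the scalars. Linear equations cost no constraint, because their squares can be added to the objective. With $k+1$ constraints, we can therefore impose any number of equations which are bilinear in $y$ and $(z_1,\dots,z_k)$.

We let each $z_j$ select one set in a long list, and the bilinear equations check that the selected sets form a cover. This gives Theorem~\ref{thm:quad}. For Theorem~\ref{thm:all}, we combine it with an encoding on grids whose sides are adapted to the degrees.

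In this way $p$ constraints give about $n^{p-1}$ configurations. Theorem~\ref{thm:minima} needs one more factor $n$, which we draw from the shared constraint. Near a pole of the sphere, the height is close to an affine function of the squared norm of the other coordinates. Minimizing over these coordinates produces a sum of about $n$ rational functions of $z_1$. Each of them oscillates about $n$ times, at its own order of magnitude of $z_1$.

\subsection{Related works}

Gr\"obner bases of generic critical point ideals are analyzed in \cite{FSS} for equal degrees. The general case is treated in \cite{Spa}, with $\delta^{O(\log A/\log G)}$ arithmetic operations, where $A$ is the arithmetic counterpart of $G$. Symbolic homotopies for determinantal systems are given in \cite{HSSV}.

Safey El Din and Schost \cite{SS} compute the nonsingular solutions of a multihomogeneous system with a bit complexity essentially quadratic in its B\'ezout number. For the Lagrange system this number is $\binom npG^n\leq n\delta^2$. Hence the problem of Corollary~\ref{cor:generic} can be solved for generic inputs in time $(\delta L)^{O(1)}$, and the bound in Theorem~\ref{thm:all}(a) has the right shape. For generic quadratic programs, their algorithm parametrizes the critical points in time $n^{2p+O(1)}\tau^{O(1)}$. Polynomial time algorithms for a fixed number of arbitrary quadrics are due to Barvinok \cite{Bar93}, Grigoriev and Pasechnik \cite{GP}, and Bienstock \cite{Bie}.

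Parameterized lower bounds are known in the opposite regime, with few variables and many linear constraints \cite{KKW}. The step from satisfiability to a covering problem, by cutting the variables into $k$ blocks, is due to P\u atra\c scu and Williams \cite{PW}. The encoding of discrete variables by roots of univariate polynomials is folklore. Nesterov \cite{Nes} uses the equality case of the Cauchy--Schwarz inequality to prove that maximizing a cubic form on a sphere is NP-hard. What is needed here in addition is a quadratic objective and a single constraint for each scalar.

Barvinok \cite{Bar97} proved that the sum of the Betti numbers of a set defined by $r$ quadrics is $n^{O(r)}$. For an intersection of $r$ quadrics in $\R\mathrm P^n$ with $r$ fixed, Lerario \cite{Ler} improved this to $O(n^{r-1})$. Degtyarev, Itenberg and Kharlamov \cite{DIK} proved that the largest number of components of a smooth complete intersection of three quadrics lies between $\frac14n^2+O(n)$ and $\frac38n^2+O(n)$. Their lower bound uses Hilbert's construction of plane curves, from which we borrow the idea of placing oscillations at successive orders of magnitude. It also uses determinantal representations of plane curves, which are not available for general hypersurfaces of higher dimension. Our construction does not use them.

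\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the model and the class of programs produced by our reductions. Quadratic programs are treated in Section~\ref{sec:quad}, and arbitrary degrees in Section~\ref{sec:all}. Section~\ref{sec:minima} contains the proof of Theorem~\ref{thm:minima}, which depends only on Lemma~\ref{lem:mult}. The statements on generic programs are proved in Section~\ref{sec:generic}.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

Formats satisfy $1\leq p<n$, $d_0\geq1$ and $2\leq d_1\leq\dots\leq d_p$. Norms are Euclidean and logarithms are in base $2$. We have $n,D\leq S$. The formula for $\delta$ expands into $\binom np$ terms, the largest of which is $G^n$. Hence
\begin{equation}\label{eq:delta}
G^n\leq\delta\leq\binom npG^n\leq(2G)^n,\qquad\text{and}\qquad \delta\leq(6n/p)^p\ \text{ if }D=2.
\end{equation}

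\subsection{Complexity model}\label{sec:model}

Algorithms may be randomized, with error probability at most $1/3$. When a reduction makes many calls, the error is first reduced by repetition.

A $w$-CNF formula is a conjunction of clauses with at most $w$ literals each, and $m$ denotes its number of variables. ETH asserts that, for some $\sigma>0$, the satisfiability of $3$-CNF formulas cannot be decided in time $O(2^{\sigma m})$. SETH asserts that for every $\varepsilon>0$ there is a $w$ such that the satisfiability of $w$-CNF formulas cannot be decided in time $O(2^{(1-\varepsilon)m})$ \cite{IP}.

\begin{lemma}[Sparsification \cite{IPZ}]\label{lem:sparse}
For all $w$ and $\eta>0$ there is a constant $C$ with the following property. In time $2^{\eta m}m^{O(1)}$, any $w$-CNF formula can be written as a disjunction of at most $2^{\eta m}$ $w$-CNF formulas in the same variables, each with at most $Cm$ clauses.
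\end{lemma}

\subsection{Gap programs}

Our instances satisfy a quantitative form of the promise of the gap problem.

\begin{definition}
A \emph{gap program of height $h\geq 1$} is a program $(q,\F)$ with integer coefficients of absolute value at most $2^h$, such that:
\begin{enumerate}
\item[(G1)] if $x\in\R^n$ and $\|\F(x)\|\leq2^{-h}$, then $\|\lambda\|\leq(2+\|x\|)^h\,\|\jac(\F)(x)^T\lambda\|$ for all $\lambda\in\R^p$;
\item[(G2)] if $x\in V$ and $q(x)<1$, then $\|x\|\leq2^h$;
\item[(G3)] $V$ is nonempty, and $\inf_Vq$ is either $0$ or at least $1$.
\end{enumerate}
\end{definition}

By (G2), an infimum equal to $0$ is attained. In intermediate steps we allow programs without constraints, for which (G1) is empty. The next lemma moves a gap program into a prescribed format.

\begin{lemma}\label{lem:pad}
Let $\pi$ be a format. Let $(q,\F)$ be a gap program of height $h$ with $n'$ variables and $p'$ constraints. Suppose that
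$$\deg q\leq D,\qquad\deg f_i\leq d_i,\qquad p'\leq p-1,\qquad n'-p'\leq n-p.$$
Then one can compute in time $(Sh)^{O(1)}$ a gap program of format $\pi$ and height $O(h+D+\log S)$ with the same infimum.
\end{lemma}

\begin{proof}
Introduce $(n-p)-(n'-p')$ variables and add their squares to $q$. Introduce $p-1-p'$ further variables, each with the constraint that it vanishes. We now have $n-1$ variables and $p-1$ constraints, and we add a last variable $x_0$. If $d_0=D$, we set $f_p=x_0$. Otherwise $d_p=D$. In that case we set $f_p=x_0-q$ and take $x_0$ as the objective.

The infimum is unchanged. At a feasible point where the objective is less than $1$, the vector of new variables has norm less than $2$, which gives (G2). Condition (G1) needs an argument only when $f_p=x_0-q$. Let $v=\sum_{i\leq p}\lambda_i\nabla f_i$. The coordinate $x_0$ shows that $|\lambda_p|\leq\|v\|$. Therefore
$$\Bigl\|\sum_{i<p}\lambda_i\nabla f_i\Bigr\|\leq(1+\|\nabla q\|)\,\|v\|\leq(2+\|x\|)^{O(h+D+\log S)}\|v\|,$$
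and we apply (G1) to the first $p-1$ constraints.
\end{proof}

\subsection{Genericity}

The answer for a gap program can be read from any sufficiently close program.

\begin{proposition}\label{prop:perturb}
Let $(q,\F)$ be a gap program of format $\pi$ and height $h$. One can compute an integer $b=(h+D+\log S)^{O(1)}$ with the following property. Let $(q',\F')$ be a real program of format $\pi$ whose coefficients differ from those of $(q,\F)$ by at most $2^{-b}$. Then $\inf_Vq=0$ if and only if $(q',\F')$ has a real critical point $x$ with $\|x\|\leq2^h+1$ and $q'(x)<1/2$.
\end{proposition}

The proof is given in Section~\ref{sec:generic}.

\section{Quadratic programming}\label{sec:quad}

\subsection{One multiplication for each constraint}

\begin{lemma}\label{lem:mult}
Let $M\geq1$. Take as unknowns $x=(y,y_1,\dots,y_k,z_1,\dots,z_k)$, where $y$ and the $y_j$ are real vectors of the same length and the $z_j$ are scalars. Set
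\begin{equation}\label{eq:gadget}
\F=\bigl(\|y\|^2-M,\ \langle y,y_1\rangle-Mz_1,\ \dots,\ \langle y,y_k\rangle-Mz_k\bigr).
\end{equation}
\begin{enumerate}
\item[(a)] If $\F(x)=0$, then $\|y_j\|^2-Mz_j^2=\|y_j-z_jy\|^2$ for all $j$.
\item[(b)] If $\|\F(x)\|\leq1/2$, then $\|\lambda\|\leq(2+\|x\|)\,\|\jac(\F)(x)^T\lambda\|$ for all $\lambda\in\R^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand the right-hand side. For (b), write $\lambda=(\lambda_0,\lambda')$ and $v=\jac(\F)(x)^T\lambda$. The coordinate $z_j$ of $v$ is $-M\lambda_j$, so $\|\lambda'\|\leq\|v\|$. The block $y$ of $v$ is $2\lambda_0y+\sum_{j\geq1}\lambda_jy_j$, and $2\|y\|\geq1$. Hence $|\lambda_0|\leq\|v\|+\|\lambda'\|\,\|x\|\leq(1+\|x\|)\|v\|$.
\end{proof}

\subsection{Encoding a covering problem}

An instance of the \emph{covering problem} consists of a set $\mathcal E$ with $M$ elements and of subsets $A_{j,i}\subset\mathcal E$, for $1\leq j\leq k$ and $1\leq i\leq\rho$. A \emph{cover} is a choice of indices $i_1,\dots,i_k$ such that $\bigcup_jA_{j,i_j}=\mathcal E$.

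We always assume that, for each $j$, some element $c_j$ lies in all the sets $A_{j,1},\dots,A_{j,\rho}$ and in no other set. Adding such elements does not change the covers. We set $N=\sum_{j,i}|A_{j,i}|$, so that $N\geq k\rho$.

\begin{proposition}\label{prop:cover}
Given such an instance and an integer $\ell\geq1$, one can construct in polynomial time a quadratic gap program whose infimum is $0$ if and only if a cover exists. It has $k+\lceil k/\ell\rceil$ constraints, at most $(2\ell+3)N$ variables, and height $O(\log(M+N))$.
\end{proposition}

\begin{proof}
Call $e=(c,j,i)$ an \emph{incidence} if $c\in A_{j,i}$. There are $N$ incidences. Split $\{1,\dots,k\}$ into $\lceil k/\ell\rceil$ groups of size at most $\ell$.

For each group, take a vector $y$ with one coordinate for each incidence $(c,j,i)$ with $j$ in the group, and one slack coordinate. For each $j$ in the group, take a vector $y_j$ of the same length and a scalar $z_j$. Impose the constraints \eqref{eq:gadget} on each group. The number of variables is at most $(\ell+1)(N+k)+k\leq(2\ell+3)N$.

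For an incidence $e=(c,j,i)$, let $u_e$ be the coordinate $e$ of the vector $y$ of its group, and let $v_e$ be the coordinate $e$ of $y_j$. The objective is $q=64N\cdot Q$, where
\begin{align*}
Q={}&\sum_{j}\bigl(\|y_j\|^2-Mz_j^2\bigr)+\sum_{e=(c,j,i)}(v_e-i\,u_e)^2\\
&+\sum_{c\in\mathcal E}\Bigl(1-\sum_{j,i\,:\,c\in A_{j,i}}u_{(c,j,i)}\Bigr)^2+2M\sum_j\Bigl(z_j-\sum_{i}i\,u_{(c_j,j,i)}\Bigr)^2.
\end{align*}
The set $V$ is nonempty. By Lemma~\ref{lem:mult}(a), each of the four sums is nonnegative on $V$. The groups involve disjoint sets of variables, so Lemma~\ref{lem:mult}(b) gives (G1).

Suppose that $(i_1,\dots,i_k)$ is a cover. For each $c$, choose one $j$ with $c\in A_{j,i_j}$ and set $u_{(c,j,i_j)}=1$. Set the other $u_e$ to $0$. In each group at most $M$ of them equal $1$, so the slack coordinate can be chosen to make $\|y\|^2=M$. With $z_j=i_j$ and $y_j=z_jy$, we obtain a point of $V$ where $q=0$.

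Conversely, consider a point of $V$ where $q<1$. For $e=(c,j,i)$ we have
$$(z_j-i)u_e=(v_e-iu_e)-(v_e-z_ju_e),$$
and $v_e-z_ju_e$ is a coordinate of $y_j-z_jy$. The first two sums in $Q$ therefore give
$$\sum_{e=(c,j,i)}(z_j-i)^2u_e^2\leq2Q<\frac1{32N}.$$
Let $i_j$ be an element of $\{1,\dots,\rho\}$ nearest to $z_j$. Then $|z_j-i|\geq1/2$ for $i\neq i_j$, and so
$$\sum_{e=(c,j,i),\ i\neq i_j}u_e^2<\frac1{8N}.$$
Suppose that some $c$ lies in none of the sets $A_{j,i_j}$. All its incidences then occur in this last sum. By the Cauchy--Schwarz inequality, the corresponding $u_e$ add up to less than $1/\sqrt8<1/2$. The third sum in $Q$ then exceeds $1/4$, a contradiction. Hence $(i_1,\dots,i_k)$ is a cover. This proves (G3) and the stated equivalence.

At the same point, $\|y\|=\sqrt M$ in each group. The fourth sum gives $|z_j|\leq1+\rho^2\sqrt M$, and the first one gives $\|y_j\|\leq1+|z_j|\sqrt M$. This proves (G2). Finally, the coefficients are integers bounded by a polynomial in $M+N$.
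\end{proof}

The following observation is the reduction of \cite{PW}.

\begin{lemma}\label{lem:cnf}
A $w$-CNF formula with at most $kb$ variables and with $M'$ clauses yields an instance of the covering problem with $\rho=2^b$, $M=M'+k$ and $N\leq(wM'+k)2^b$. This instance has a cover if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
After adding unused variables, cut the variables into $k$ blocks of size $b$. Let $A_{j,i}$ consist of $c_j$ and of the clauses satisfied by the $i$-th assignment of the $j$-th block. A clause meets at most $w$ blocks, so it lies in at most $w2^b$ sets.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We may assume that $\varepsilon\leq1/2$. Set $k=p-1\geq3$. Fix $w$ and consider a $w$-CNF formula with $m$ variables. It has $m^{O(1)}$ distinct clauses. Apply Lemma~\ref{lem:cnf} with $b=\lceil m/k\rceil$, and then Proposition~\ref{prop:cover} with $\ell=k$.

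We obtain a gap program with $p$ constraints and $n$ variables, where $2^{m/k}\leq n\leq2^{m/k}m^{O(1)}$. Its height is $O(\log n)$. Its coefficients can be written down from the formula for $Q$ in time $n^2m^{O(1)}$, and $2\leq k-\varepsilon$. An algorithm with the excluded running time would thus decide satisfiability in time $2^{(1-\varepsilon/k)m}m^{O(1)}$. Since $\varepsilon/k$ does not depend on $w$, this contradicts SETH.

Deciding whether a graph has a dominating set of size at most $k$ is $\mathrm W[2]$-hard \cite{DF}. This is a covering problem, in which $A_{j,i}$ consists of $c_j$ and of the closed neighborhood of the $i$-th vertex. Proposition~\ref{prop:cover} with $\ell=k$ reduces it in polynomial time to the gap problem with $k+1$ constraints.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barvinok}]
Take the program of the previous proof with $p=r-1$, and homogenize $q,f_1,\dots,f_p$ with a variable $x_0$. At a common real root with $x_0=0$, the first constraint gives $y=0$. The homogenization of $Q$ is then at least $\sum_j(\|y_j\|^2+Mz_j^2)$, so the root is zero. Consequently the $r$ forms have a common nonzero real root if and only if $q$ vanishes at a point of $V$.
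\end{proof}

\section{Arbitrary degrees}\label{sec:all}

\subsection{Encoding on a grid}

\begin{lemma}\label{lem:grid}
Let $\pi$ be a format. Let $a_1,\dots,a_{n-1}$ be positive integers such that $a_i\leq d_i$ for $i<p$ and $2a_i\leq D$ for $i\geq p$. Let $\varphi_1,\dots,\varphi_M\in\Z[x_1,\dots,x_{n-1}]$ have degree at most $D/2$ and coefficients of at most $\tau$ bits. In time $(SM\tau)^{O(1)}$, one can construct a gap program of format $\pi$ and height $(SM\tau)^{O(1)}$ whose infimum is $0$ if and only if the $\varphi_c$ have a common zero in the grid $\prod_i\{0,\dots,a_i-1\}$.
\end{lemma}

\begin{proof}
Set $g_i=x_i(x_i-1)\cdots(x_i-a_i+1)$. All factors except the smallest have absolute value at least $1/2$. Hence
\begin{equation}\label{eq:dist}
\operatorname{dist}(x_i,\{0,\dots,a_i-1\})\leq2^D|g_i(x_i)|.
\end{equation}
We take the constraints $g_1,\dots,g_{p-1}$ and the objective
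$$q=K\sum_{i\geq p}g_i^2+4\sum_c\varphi_c^2,$$
which has degree at most $D$. It is nonnegative, and it vanishes at the common zeros of the $\varphi_c$ in the grid.

Let $x$ be a feasible point with $q(x)<1$. By \eqref{eq:dist}, it lies within $2^D\sqrt{n/K}$ of a point $\xi$ of the grid. Within distance $1$ of the grid, the gradients of the $\varphi_c$ have norm at most $2^\tau SD(D+1)^D$. We can therefore choose an integer $K$ with $(S\tau)^{O(1)}$ bits which ensures that $\|x-\xi\|<1$ and $|\varphi_c(x)-\varphi_c(\xi)|<1/2$. Since $|\varphi_c(x)|<1/2$, the integers $\varphi_c(\xi)$ vanish. This proves (G2), (G3) and the equivalence.

The nonzero entries of the Jacobian matrix are the $g_i'(x_i)$, on its diagonal. We have $|g_i'|\geq1$ at the roots of $g_i$, and $|g_i''|\leq D^2(D+1)^D$ within distance $1$ of them. By \eqref{eq:dist}, it follows that $|g_i'|\geq1/2$ wherever $|g_i|\leq2^{-h}$, for some $h=O(D\log D)$. This proves (G1). We conclude with Lemma~\ref{lem:pad}, applied with $n'=n-1$ and $p'=p-1$.
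\end{proof}

\subsection{The number of Boolean variables that fit in a format}

\begin{proposition}\label{prop:capacity}
Fix integers $w\geq3$ and $C\geq1$, and a real number $\eta\in(0,1)$. There are a constant $\nu\geq 2$ and an algorithm with the following behavior. Its input is a format $\pi$ and a $w$-CNF formula with $m$ variables and at most $Cm$ clauses, satisfying one of these conditions:
\begin{enumerate}
\item[(i)] $D=2$, $p\geq\nu$, $n/p\geq\nu$ and $m\leq(1-\eta)\log\delta$;
\item[(ii)] $G\geq\nu$ and $m\leq(1-\eta)\log\delta-\log D$;
\item[(iii)] $w=3$ and $(2C+1)m\leq p-1$;
\item[(iv)] $w=3$, $D\geq4$ and $(2C+1)m\leq n-1$.
\end{enumerate}
In time $S^{O(1)}$, it returns a gap program of format $\pi$ and height $S^{O(1)}$ whose infimum is $0$ if and only if the formula is satisfiable.
\end{proposition}

\begin{proof}
In all cases $m\leq n\log(2D)=S^{O(1)}$.

(i) Fix $\ell$ such that $\ell/(\ell+1)>1-\eta$. Set $k=\lfloor\ell(p-2)/(\ell+1)\rfloor$, so that $k+\lceil k/\ell\rceil\leq p-1$. Let $b$ be the largest integer such that
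$$(2\ell+3)(wC+1)\,b\,2^b\leq n/p-1.$$
When $p$ and $n/p$ tend to infinity, $k/p$ tends to $\ell/(\ell+1)$ and $b/\log(6n/p)$ tends to $1$. By \eqref{eq:delta}, for $\nu$ large enough we have $b\geq1$ and $kb\geq(1-\eta)\log\delta\geq m$.

Lemma~\ref{lem:cnf} gives a covering problem with $N\leq(wC+1)kb2^b$. Proposition~\ref{prop:cover} turns it into a quadratic gap program with at most $p-1$ constraints and at most $(2\ell+3)N\leq n-p$ variables. Lemma~\ref{lem:pad} applies to this program.

(ii) Set $e_i=d_i$ for $i<p$ and $e_i=D$ for $p\leq i\leq n-1$. Set
$$b_i=\max\bigl(0,\lfloor\log(e_i/(2w))\rfloor\bigr),\qquad a_i=2^{b_i}.$$
These $a_i$ satisfy the conditions of Lemma~\ref{lem:grid}. We have $b_i\geq\log e_i-\log(4w)$ and $\prod_ie_i\geq G^n/D$. By \eqref{eq:delta}, we also have $n\log G\geq\log\delta-n$ and $n\leq\log\delta/\log G$. Therefore
$$\sum_ib_i\geq n\log G-\log D-n\log(4w)\geq\Bigl(1-\frac{\log(8w)}{\log G}\Bigr)\log\delta-\log D.$$
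This is at least $m$ when $\nu$ is large enough. We can thus represent the Boolean variables by distinct binary digits of the integers $x_i\in\{0,\dots,a_i-1\}$.

To a literal which depends on $x_i$, associate the product of the $x_i-v$ over the values $v$ that make it true. Its degree is at most $a_i\leq D/(2w)$. For a clause $c$, let $\varphi_c$ be the product of the polynomials of its literals. It has degree at most $D/2$ and coefficients of $O(D\log D)$ bits. It vanishes at a point of the grid exactly when the clause is satisfied. We apply Lemma~\ref{lem:grid}.

(iii) and (iv) In Lemma~\ref{lem:grid} we may take $a_i=2$ for all $i<p$, and for all $i\leq n-1$ if $D\geq4$. We take $a_i=1$ for the other indices. There are then enough binary unknowns for the $m$ variables and for two more unknowns $s_c,s_c'$ for each clause $c$. After repeating literals, each clause has exactly three. Write them as affine functions $l_1,l_2,l_3$ with values in $\{0,1\}$, and set $\varphi_c=l_1+l_2+l_3+s_c+s_c'-3$. This polynomial vanishes for some $s_c,s_c'\in\{0,1\}$ exactly when the clause is satisfied.
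\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Along a scale, $\log n$ and $\log D$ are $o(t)$. The programs of Proposition~\ref{prop:capacity} therefore have size $L=2^{o(t)}$, and they are computed in time $2^{o(t)}$. By \eqref{eq:delta}, $p$ tends to infinity along the formats of the scale which have $D=2$.

(a) By ETH and Lemma~\ref{lem:sparse}, there are constants $C$ and $\sigma>0$ such that the satisfiability of $3$-CNF formulas with at most $Cm$ clauses cannot be decided in time $O(2^{\sigma m})$. Let $\nu$ be given by Proposition~\ref{prop:capacity} for $w=3$ and $\eta=1/2$. For large $t$, the format $\pi_t$ falls into one of four cases:
\begin{itemize}
\item $D=2$ and $n/p\geq\nu$, and we use (i);
\item $D=2$ and $n/p<\nu$, so that $\log\delta\leq p\log(6\nu)$, and we use (iii);
\item $D\geq4$ and $G\geq\nu$, and we use (ii);
\item $D\geq4$ and $G<\nu$, so that $\log\delta\leq n\log(2\nu)$, and we use (iv).
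\end{itemize}
In each case the proposition applies to all $m\leq c_1t$, where $c_1>0$ depends only on $C$. Given a formula, take $t=\lceil m/c_1\rceil$. An algorithm running in time $\delta^cL^{O(1)}$ then decides its satisfiability in time $2^{(c/c_1+o(1))m}$. This is impossible for any $c<\sigma c_1$. We take $c=\sigma c_1/2$.

(b) Suppose that an algorithm runs in time $\delta^{1-\varepsilon}L^{O(1)}$, with $0<\varepsilon<1$. Fix $w$. By Lemma~\ref{lem:sparse}, a $w$-CNF formula is a disjunction of at most $2^{\varepsilon m/4}$ formulas with at most $Cm$ clauses. Take $\eta=\varepsilon/4$ and $t=\lceil m/(1-\varepsilon/2)\rceil$. For large $m$, the format $\pi_t$ satisfies (i) or (ii). Since $(1-\varepsilon)/(1-\varepsilon/2)\leq1-\varepsilon/2$, satisfiability is decided in total time
$$2^{\varepsilon m/4}\cdot2^{(1-\varepsilon+o(1))t}\leq2^{(1-\varepsilon/4+o(1))m}.$$
This holds for every $w$, which contradicts SETH.
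\end{proof}

If $D=3$, then $\log\delta\leq n\log6$. Case (iii) therefore extends part (a) to cubic formats with $p\geq\alpha n$, with a constant $c$ depending on $\alpha>0$.

\section{Local minima and connected components}\label{sec:minima}

In this section we fix $p\geq2$ and $n\geq8p^2$, and we set
$$k=p-1,\qquad\rho=\lfloor n/(8p^2)\rfloor,\qquad E=\rho+3.$$
We first construct a polynomial with $\rho^p$ wells. We then reproduce these wells in a quadratic program.

\subsection{A polynomial with many wells}

Set
$$P(x)=K_0\prod_{i=0}^{\rho+1}(x-i),\qquad\phi(x)=\frac{P(x)^2}{1+x^{2E}},$$
where $K_0$ is so large that $\phi(i+\frac12)\geq2$ for $1\leq i\leq\rho$. The function $\phi$ is bounded, and it tends to $0$ at $0$ and at infinity. We can therefore choose $\Lambda>\rho+1$ such that
\begin{equation}\label{eq:scales}
\sum_{1\leq b'\leq\rho,\ b'\neq b}\phi(\Lambda^{b-b'}x)\leq\frac12\qquad\text{for }1\leq b\leq\rho\text{ and }x\in[1,\rho+1].
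\end{equation}
Choose $B>0$ such that $B\,P(i+\frac12)^2\geq\rho\sup\phi$ for $0\leq i\leq\rho$. For $z\in\R^k$ and $\theta\in\R^\rho$, define
\begin{align*}
\chi(z,\theta)&=1+B\sum_{j=2}^kP(z_j)^2+\sum_{b=1}^\rho\Bigl(\Lambda^{2Eb}\theta_b^2-2\Lambda^{Eb}P(\Lambda^{-b}z_1)\,\theta_b\Bigr),\\
\psi_0(z,\theta)&=\chi(z,\theta)+z_1^{2E}\|\theta\|^2.
\end{align*}

\begin{lemma}\label{lem:wells}
There are $\rho^p$ pairwise disjoint bounded open sets $W_\alpha\subset\R^k\times\R^\rho$ such that $\psi_0$ is positive on the boundary of $W_\alpha$ and negative at some point of $W_\alpha$.
\end{lemma}

\begin{proof}
The coefficient of $\theta_b^2$ in $\psi_0$ is $\Lambda^{2Eb}+z_1^{2E}\geq1$. Minimizing over each $\theta_b$ gives
$$\mu(z):=\min_\theta\psi_0(z,\theta)=1+B\sum_{j=2}^kP(z_j)^2-\sum_{b=1}^\rho\phi(\Lambda^{-b}z_1).$$
For $\alpha=(b,i_1,\dots,i_k)\in\{1,\dots,\rho\}^{p}$, let $I_\alpha$ be the open box defined by
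$$\Lambda^bi_1<z_1<\Lambda^b(i_1+1),\qquad|z_j-i_j|<\tfrac12\quad(2\leq j\leq k).$$
These boxes are pairwise disjoint, because $\Lambda>\rho+1$.

At the center of $I_\alpha$ we have $\mu\leq-1$. On a face where $\Lambda^{-b}z_1$ is an integer, the term $\phi(\Lambda^{-b}z_1)$ vanishes, and \eqref{eq:scales} gives $\mu\geq1/2$. On the other faces, the choice of $B$ gives $\mu\geq1$.

Finally, choose $\Theta$ such that $\psi_0(z,\theta)>0$ whenever $z$ lies in the closure of a box and $\|\theta\|\geq\Theta$. The sets $W_\alpha=I_\alpha\times\{\|\theta\|<\Theta\}$ have the required properties.
\end{proof}

\subsection{Realization by a quadratic program}

\begin{proof}[Proof of Theorem~\ref{thm:minima}]
\emph{The constraints.} We use the $p$ constraints \eqref{eq:gadget} with $M=1$, for a vector $y$ with coordinates
$$s,\qquad t=(t_1,\dots,t_\rho),\qquad u_{j,a}\quad(1\leq j\leq k,\ 1\leq a\leq2E).$$
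Its length is $1+\rho+2k(\rho+3)\leq(8p-6)\rho$. The total number $n_0$ of variables thus satisfies
$$n_0\leq p(8p-6)\rho+p-1<8p^2\rho\leq n.$$
By Lemma~\ref{lem:mult}(b), $\jac(\F)$ has rank $p$ on $V$.

Let $v_{j,a}$ be the coordinate of $y_j$ in the position of $u_{j,a}$. For a parameter $\gamma>0$, set
$$\Pi=\sum_{j=1}^k\Bigl(\|y_j\|^2-z_j^2+(u_{j,1}-\gamma^2z_j)^2+\sum_{a=1}^{2E-1}(u_{j,a+1}-v_{j,a})^2\Bigr).$$
By Lemma~\ref{lem:mult}(a), $\Pi$ is nonnegative on $V$, and its zero set in $V$ is
$$Z=\{\|y\|=1,\quad y_j=z_jy,\quad u_{j,a}=\gamma^2z_j^a\ \text{ for all }j,a\}.$$

\emph{The objective.} On $Z$, any polynomial of degree at most $2E$ in a single variable $z_j$ coincides with an affine function of the $u_{j,a}$. This applies to $P(z_j)$, to $P(\Lambda^{-b}z_1)$ and to $z_1^{2E}$. Hence there is a polynomial $\psi$ of degree at most $2$ such that
$$\psi=\chi(z,\theta)+z_1^{2E}\cdot\frac{2(1-s)}{\gamma^2}\quad\text{on }Z,\qquad\text{where }\theta=t/\gamma.$$
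Let $\mathcal K$ be the union of the closures of the $W_\alpha$. For small $\gamma$, each $(z,\theta)\in\mathcal K$ corresponds to exactly one point of $Z$ with $s\geq0$, and at this point
$$s=\Bigl(1-\gamma^2\|\theta\|^2-\gamma^4\sum_{j,a}z_j^{2a}\Bigr)^{1/2}>0.$$
Therefore $2(1-s)/\gamma^2=\|\theta\|^2+O(\gamma^2)$ uniformly on $\mathcal K$, and the value of $\psi$ at this point is $\psi_0(z,\theta)+O(\gamma^2)$. We fix $\gamma$ so small that these values still satisfy the sign conditions of Lemma~\ref{lem:wells}.

Let $R_0$ be larger than all the $|z_j|$ on $\mathcal K$. Define pairwise disjoint bounded open subsets of $\R^{n_0}$ by
$$U_\alpha=\{(z,t/\gamma)\in W_\alpha,\quad s>0,\quad\|y\|<2,\quad\|y_j\|<R_0\text{ for all }j\}.$$
At a point of $Z\cap\overline{U_\alpha}$, the last three conditions hold strictly. If this point lies on $\partial U_\alpha$, we thus have $(z,\theta)\in\partial W_\alpha$, and $\psi$ is positive there.

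It follows that $\Pi$ is positive on the compact set $V\cap\partial U_\alpha\cap\{\psi\leq0\}$. For large $K$, the quadratic polynomial $q_0=\psi+K\Pi$ is then positive on $V\cap\partial U_\alpha$ for every $\alpha$. It is also negative at some point $x_\alpha\in Z\cap U_\alpha$.

We add a vector $x'$ of $n-n_0\geq1$ variables, which do not occur in the constraints, and we set
$$q=q_0+\|x'\|^2,\qquad U'_\alpha=U_\alpha\times\{\|x'\|<R_1\},$$
where $R_1^2$ exceeds $|q_0|$ on all the $\overline{U_\alpha}$. From now on $V$ is the zero set of $\F$ in $\R^n$.

\emph{Perturbation.} For each $\alpha$, the program $(q,\F)$ has the following properties.
\begin{enumerate}
\item The objective $q$ is positive on $V\cap\partial U'_\alpha$.
\item At some point of $V\cap U'_\alpha$, we have $q<0$ and $\jac(\F)$ has rank $p$. Indeed, we can take $(x_\alpha,0)$.
\item At some point of $V\cap U'_\alpha$, we have $q=0$ and $\jac(q,\F)$ has rank $p+1$. Indeed, we can take $(x_\alpha,x')$ with $\|x'\|^2=-q_0(x_\alpha)$.
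\end{enumerate}
These properties persist when the coefficients of $q$ and $\F$ are slightly changed. This follows from compactness for the first one, and from the implicit function theorem for the other two. They thus hold on a nonempty open set of programs. By \cite{NR}, we may shrink this set so that its members have finitely many critical points.

Consider a program in this set. By 1 and 2, the minimum of $q$ on $V\cap\overline{U'_\alpha}$ is attained in $U'_\alpha$. It is attained at a local minimizer, which is a critical point and hence is isolated. This proves (a). By 1 and 3, the set $\{q=0,\ \F=0\}\cap U'_\alpha$ is nonempty and compact, and it is open in $\{q=0,\ \F=0\}$. It therefore contains a compact connected component. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:components}]
A generic quadratic program has at most $\delta=2^p\binom np$ local minimizers, so the first statement follows from Theorem~\ref{thm:minima}(a).

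For the second one, take $p=r-1$ and homogenize $q,f_1,\dots,f_p$. A compact component of the affine zero set is a component of the projective one. The open set of Theorem~\ref{thm:minima} contains systems which define smooth complete intersections, since these are dense. This gives the lower bound. For fixed $r$, the sum of the Betti numbers of any intersection of $r$ quadrics in $\R\mathrm P^n$ is $O(n^{r-1})$ by \cite{Ler}, which gives the upper bound.
\end{proof}

\section{Proofs of Proposition~\ref{prop:perturb} and Corollary~\ref{cor:generic}}\label{sec:generic}

\begin{proof}[Proof of Proposition~\ref{prop:perturb}]
Set $R=2^h$, $\kappa=(R+5)^h$, $H=SD(R+3)^D$ and $\eta=2^{-b}H$. On the ball of radius $R+3$, the differences $q-q'$, $\F-\F'$ and $\jac(\F)-\jac(\F')$ have norm at most $\eta$, and $q$ is Lipschitz with constant $2^hH$. We choose the least $b$ such that
\begin{equation}\label{eq:b}
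2\kappa\eta\,(1+2^hH)<1/4.
\end{equation}
Let $V'$ be the real zero set of $\F'$.

We claim that a point $x$ of one of the sets $V,V'$, with $\|x\|\leq R+2$, lies within $2\kappa\eta$ of the other set. Let $\mathbf H\in\{\F,\F'\}$ be the system defining the other set, so that $\|\mathbf H(x)\|\leq\eta$. At a point of the ball of radius $R+3$ where $\|\mathbf H\|\leq\eta$, we have $\|\F\|\leq2\eta\leq2^{-h}$. By (G1), the smallest singular value of $\jac(\mathbf H)$ at such a point is at least $1/\kappa-\eta\geq1/(2\kappa)$.

Consider the differential equation
$$\xi'(t)=-\jac(\mathbf H)(\xi(t))^{+}\,\mathbf H(x),\qquad\xi(0)=x,$$
where $^+$ denotes the pseudoinverse. Its solution satisfies $\mathbf H(\xi(t))=(1-t)\mathbf H(x)$. As long as $t\leq1$ and the solution stays in the ball, its speed is at most $2\kappa\eta<1$. It therefore stays in the ball and is defined on $[0,1]$. The point $\xi(1)$ proves the claim. By \eqref{eq:b}, for such a pair of points, the value of $q$ at the point of $V$ and the value of $q'$ at the point of $V'$ differ by less than $1/4$.

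If $\inf_Vq\geq1$, the claim shows that $q'>3/4$ at all points of $V'$ of norm at most $R+2$. No critical point has the required properties.

If $\inf_Vq=0$, then by (G2) and the claim, $q'<1/4$ at some point of $V'$ of norm at most $R+1$. Let $x$ minimize $q'$ among the points of $V'$ of norm at most $R+2$. By the claim, $x$ lies within distance $1$ of a point of $V$ where $q<1/2$. By (G2), we get $\|x\|\leq R+1$. Hence $x$ is a local minimizer of $q'$ on $V'$. It is thus a critical point, and $q'(x)<1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Suppose that an algorithm solves the problem outside the hypersurfaces, within one of the excluded running times. We stop it when it exceeds this time.

Let $(q,\F)$ be a gap program of height $h$ produced in the proof of Theorem~\ref{thm:quad} or Theorem~\ref{thm:all}. Let $b$ be given by Proposition~\ref{prop:perturb}, and set $b'=\lceil\delta^\alpha\rceil$ for a small rational constant $\alpha>0$. To each coefficient, add $j2^{-b-b'}$, where the integers $j$ are independent and uniform in $\{0,\dots,2^{b'}-1\}$. Call the result $(q',\F')$. We run the algorithm with $R=2^h+1$ on the program
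$$2^{b+b'}\bigl(q'-\tfrac12,\ \F'\bigr),$$
which has integer coefficients.

These coefficients are independent and uniform in sets of size $2^{b'}$, while the hypersurface has degree at most $2^{\delta^{o(1)}}$. By the Schwartz--Zippel lemma, the probability that the program lies on the hypersurface tends to $0$. By Proposition~\ref{prop:perturb}, we thus decide with bounded error whether $\inf_Vq=0$.

The new coefficients have at most $\delta^{\alpha+o(1)}$ bits. The running time of the whole reduction is therefore multiplied by at most $\delta^{O(\alpha)}$, where the implied constant depends only on the algorithm. For $\alpha$ small enough, the contradictions reached in Sections~\ref{sec:quad} and~\ref{sec:all} remain.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar93} A.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.} 10, 1993.

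\bibitem{Bar97} A.~Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. \emph{Math. Z.} 225, 1997.

\bibitem{Bie} D.~Bienstock. A note on polynomial solvability of the CDT problem. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{DIK} A.~Degtyarev, I.~Itenberg and V.~Kharlamov. On the number of components of a complete intersection of real quadrics. In \emph{Perspectives in Analysis, Geometry, and Topology}, Progr. Math. 296, Birkh\"auser, 2012.

\bibitem{DF} R.~Downey and M.~Fellows. \emph{Parameterized Complexity}. Springer, 1999.

\bibitem{FSS} J.-C.~Faug\`ere, M.~Safey El Din and P.-J.~Spaenlehauer. Critical points and Gr\"obner bases: the unmixed case. In \emph{Proc. ISSAC}, 2012.

\bibitem{HSSV} J.~Hauenstein, M.~Safey El Din, \'E.~Schost and T.~X.~Vu. Solving determinantal systems using homotopy techniques. \emph{J. Symbolic Comput.} 104, 2021. arXiv:1802.10409.

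\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 2001.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.

\bibitem{KKW} C.~Knauer, S.~K\"onig and D.~Werner. Fixed-parameter complexity and approximability of norm maximization. \emph{Discrete Comput. Geom.} 53, 2015.

\bibitem{Ler} A.~Lerario. Complexity of intersections of real quadrics and topology of symmetric determinantal varieties. \emph{J. Eur. Math. Soc.} 18, 2016.

\bibitem{Mar} J.~M.~Mart\'inez. Local minimizers of quadratic functions on Euclidean balls and spheres. \emph{SIAM J. Optim.} 4, 1994.

\bibitem{Nes} Yu.~Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.} 20, 2009. arXiv:0802.1233.

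\bibitem{NRS} J.~Nie, K.~Ranestad and B.~Sturmfels. The algebraic degree of semidefinite programming. \emph{Math. Program.} 122, 2010.

\bibitem{PW} M.~P\u atra\c scu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{Proc. SODA}, 2010.

\bibitem{SS} M.~Safey El Din and \'E.~Schost. Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization. \emph{J. Symbolic Comput.} 87, 2018. arXiv:1605.07433.

\bibitem{Spa} P.-J.~Spaenlehauer. On the complexity of computing critical points with Gr\"obner bases. \emph{SIAM J. Optim.} 24, 2014. arXiv:1309.2138.

\end{thebibliography}

\end{document}
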